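# State-free Reinforcement Learning with Function Approximation: The Exact Exponent under Realizability and Coverability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online reinforcement learning under two assumptions: a finite class $\mathcal F$ contains $Q^\star$, and the greedy policies of $\mathcal F$ have small coverability. Existing polynomial guarantees also need Bellman completeness, realizable density ratios, or resets. We show that the two assumptions alone do not suffice, and we determine the sample complexity up to a factor $1+o(1)$ in the exponent. With $A$ actions, horizon $H$ and polynomial coverability, it is $A^{(1+o(1))H/\log_2H}$ for product classes, the setting in which coverability was introduced. For general classes it is $A^{(1+o(1))H/2}$. A single algorithm attains both rates without knowing the state space or the coverability coefficient.

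## 1 Introduction

Chen, Pacchiano and Zhang (2024) call an RL algorithm *state-free* if it is told nothing about the state space and pays only for the states that a policy set $\Pi$ can reach. They construct such algorithms for tabular MDPs and leave function approximation as future work.

With function approximation, even a single policy may reach too many states to count. The natural replacement for the count is the total reachability $\sum_s\max_{\pi\in\Pi}q^\pi(s)$. This is the *coverability* of Xie et al. (2023), who proved that it controls the cost of exploration when the value class is Bellman complete. Completeness is a strong requirement, and enlarging the class can destroy it. The basic question is therefore:

> How many episodes are needed if coverability is small and the class is only known to contain $Q^\star$?

We answer this question. Suppose coverability is polynomial in $H$ for the policies that follow greedy policies of $\mathcal F$ and switch between them at most $k$ times. Then the minimax number of episodes is

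$$
A^{(1+o(1))\,H/\min\{k+2,\ \log_2H\}}. \tag{1}
$$

Theorem 6.5 gives the formal statement. Without any coverage the answer is about $A^H$. Covering the greedy policies therefore saves exactly a square root, and covering one switch reduces the cost to a cube root. The gains stop after about $\log_2H$ switches. Product classes, as used by Xie et al., allow any number of switches, and their sample complexity is still nearly exponential.

Section 4 explains the difficulty. Section 5 presents the algorithm, and Section 6 proves the matching lower bound.

## 2 Related Works

**Coverability:** Xie et al. (2023) obtain polynomial sample complexity for Bellman complete product classes, with coverability taken over the greedy policies of the class. Amortila et al. (2024) replace completeness by realizability of density ratios. Mhammedi, Foster and Rakhlin (2024) need only $Q^\star$-realizability, but their learner can reset to visited states, and their coefficient is taken over all Markov policies. None of these results covers ordinary online access under realizability alone. Without coverage, trajectory importance sampling costs about $A^H$ episodes (Kearns, Mansour and Ng, 1999), and this is unavoidable (Krishnamurthy, Agarwal and Langford, 2016).

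**Learning without completeness:** Xie and Jiang (2021) learn $Q^\star$ offline, under a strong coverage condition, by testing candidates in pairs. Our algorithm borrows the pairwise tests, together with elimination by average Bellman error (Jiang et al., 2017).

Foster et al. (2022) prove that realizability and concentrability do not suffice offline. Jia et al. (2024) prove the same for policy evaluation from trajectories. From these two works we take the ideas of hiding part of the state behind random labels, and of making a discrepancy visible only after a long run of correct actions. Their learner cannot choose its data, while ours can run any policy. The lower bounds of Krishnamurthy, Li and Sekhari (2025) and Li (2026) concern a learner that has a policy class and no value class.

## 3 Problem Formulation

**Markov Decision Process:** The MDP has finite disjoint layers $\mathcal S_1,\dots,\mathcal S_H$ of arbitrary size, actions $\mathcal A=\{1,\dots,A\}$ with $A\ge2$, and a random initial state. Rewards are nonnegative and sum to at most $1$ in each episode. In each episode the learner runs a policy and observes $(s_h,a_h,r_h)_{h\le H}$. Policies may be randomized and history dependent. We write $q^\pi(s)$ for the probability that $\pi$ visits $s$, $J(\pi)$ for its expected return, and $J^\star$ for the optimal return.

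**Function class:** The learner is given a finite class $\mathcal F$ of functions $\mathcal S\times\mathcal A\to[0,1]$ with $Q^\star\in\mathcal F$. Let $V_f(s)=\max_af(s,a)$ and $V_f(s_{H+1})=0$. Let $\pi_f$ be the greedy policy of $f$, with ties broken toward the smallest action. Define

$$
\gamma_g(s,a)=V_g(s)-g(s,a),\qquad \mathrm{Gap}_g(\pi)=\mathbb E^\pi\Big[\sum_{h=1}^H\gamma_g(s_h,a_h)\Big].
$$

The performance difference identity gives $\mathrm{Gap}_{Q^\star}(\pi)=J^\star-J(\pi)$.

**Reachability:** A sequence $f_1,\dots,f_H\in\mathcal F$ defines the policy that plays $\pi_{f_h}$ at step $h$. Let $\Pi_k$ be the set of these policies for which $f_h\ne f_{h+1}$ at no more than $k$ steps.

**Definition 3.1** (Coverability with $k$ switches).
$$
C_k=\max_{h\in[H]}\ \sum_{s\in\mathcal S_h}\max_{\pi\in\Pi_k}q^\pi(s).
$$

Equivalently, $C_k$ is the least number such that each layer has a distribution $\mu$ with $q^\pi\le C_k\mu$ for all $\pi\in\Pi_k$. It lies between $1$ and the number of states reachable by $\Pi_k$. The state-action coefficient of Xie et al. lies in $[C_0,AC_0]$. If $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$ is a product over layers, then $C_k=C_0$ for every $k$.

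## 4 Technical challenges

The tabular reduction of Chen et al. admits a state once it has been visited often enough. Here no state need be visited twice, so the learner has to eliminate functions instead.

Running $\pi_f$ tests $f$, but testing candidates one at a time costs $|\mathcal F|$ episodes. To do better, one wants to test all candidates on data from a random candidate. Coverability permits this for *nonnegative* errors, through a Cauchy–Schwarz decoupling argument of the kind used for Thompson sampling (Russo and Van Roy, 2016).

**Lemma 4.1.** *Let $f$ be random. Let $d_f$ be distributions on one layer with $\sum_s\max_fd_f(s)\le C$, and let $\bar d=\mathbb E_fd_f$. For any functions $\phi_f$ with values in $[0,1]$,*
$$
\mathbb E_f\langle d_f,\phi_f\rangle\le\sqrt{C\,\mathbb E_f\langle\bar d,\phi_f\rangle}.
$$

*Proof.* The quantity $\mathbb E_f[d_f(s)\phi_f(s)]$ is at most $\bar d(s)$, and also at most $\max_fd_f(s)\cdot\mathbb E_f\phi_f(s)$. Bound it by the geometric mean of the two, sum over $s$, and apply Cauchy–Schwarz. ∎

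Two obstacles remain. First, Bellman errors are signed, so they can cancel under $\bar d$ while being large under $d_f$. Estimating their squares is what completeness or resets provide. We work instead with $(V_f-V_g)_+$, which is nonnegative and can be read off the state.

Second, every use of Lemma 4.1 takes a square root of the accuracy. We therefore use it only at the boundaries of $m$ blocks, and use importance sampling inside each block. The cost is about $A^{H/m}C^{O(2^m)}$, which is smallest near $m=\log_2H$. Section 6 shows that no algorithm can avoid this repeated squaring.

## 5 Blockwise elimination for State-free RL

Split $[H]$ into consecutive nonempty blocks $I_1,\dots,I_m$, each of length at most $L=\lceil H/m\rceil$. Let $x_j$ be the first state of block $j$, and let $x_{m+1}=s_{H+1}$. The residual of $e\in\mathcal F$ on block $j$ is

$$
\Delta_j^e=\sum_{h\in I_j}\big(e(s_h,a_h)-r_h-V_e(s_{h+1})\big)
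=V_e(x_j)-V_e(x_{j+1})-\sum_{h\in I_j}\big(r_h+\gamma_e(s_h,a_h)\big). \tag{2}
$$

The algorithm keeps a set $\mathcal G\subseteq\mathcal F$ and uses two policies.

- The policy $\bar\pi$ draws $f$ uniformly from $\mathcal G$ and follows $\pi_f$ for the whole episode.
- The policy $\beta$ starts in the same way. At the start of each later block it redraws $f$ with probability $1/H$, independently of everything else.

A *test* consists of a block $j$, a pair $(f,g)\in\mathcal G^2$, a subject $e\in\{f,g\}$, and a weight $w\in\{1,\ \mathbf 1\{V_f>V_g\}\}$. Its value is

$$
Z=\mathbb E\big[w(x_j)\Delta_j^e\big]\quad\text{under the policy that follows $\beta$ before block $j$ and $\pi_f$ on it.}
$$

By the Bellman equation, every test with subject $Q^\star$ has value $0$. An episode that follows $\beta$ before block $j$ and then plays uniformly gives, for all tests on that block at once, the unbiased estimate

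$$
A^{|I_j|}\,\mathbf 1\{a_h=\pi_f(s_h)\ \text{for all } h\in I_j\}\;w(x_j)\,\Delta_j^e. \tag{3}
$$

---

**Algorithm 1: State-free elimination (`SF-Elim`)**

**Input:** $\mathcal F$ and $\epsilon,\delta\in(0,1)$.

Go through all pairs $(m,\tau)$, with $m\in[H]$ and $\tau\le\epsilon/8$ a power of $1/2$, in increasing order of $A^{\lceil H/m\rceil}\tau^{-3}$. For each pair, set $\mathcal G=\mathcal F$ and
$$
R=\lceil\tau^{-1}\ln|\mathcal F|\rceil+1,\qquad n=\Big\lceil 20H^2A^L\tau^{-2}\ln\frac{12H^2R|\mathcal F|^2}{\tau\delta}\Big\rceil .
$$
Then perform at most $R$ rounds of the following steps.

1. For each block, collect $n$ episodes and estimate all its tests by averaging (3).
2. Run $\bar\pi$ for $n$ episodes. Estimate $J(\bar\pi)$, and $\mathrm{Gap}_g(\bar\pi)$ for every $g\in\mathcal G$.
3. Call $e$ *rejected* if some test with subject $e$ has $|\hat Z|>\tau$. Call $g$ *served* if $\widehat{\mathrm{Gap}}_g(\bar\pi)\le3\epsilon/8$. Remove all rejected and all served functions from $\mathcal G$.
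4. If $\mathcal G$ is empty, stop. Among the rounds for this pair, output the $\bar\pi$ with the largest estimated return.

---

The algorithm touches the state space only by evaluating $\mathcal F$ at observed states. It is given neither $k$ nor $C_k$.

**Theorem 5.1.** *For $m\in[H]$, let*
$$
W_m=A^{\lceil H/m\rceil}\Big(\frac{128H^3\,C_{\max\{m-2,0\}}}{\epsilon}\Big)^{3\cdot2^m},\qquad W=\min_mW_m.
$$
*With probability at least $1-\delta$, `SF-Elim` outputs an $\epsilon$-optimal policy after $O\big(H^4W\ln^3(W|\mathcal F|/\delta)\big)$ episodes.*

**Proof Highlight:** The proof uses two lemmas, both proved in Appendix A. The first shows that the stopping rule is safe for every pair $(m,\tau)$.

**Lemma 5.2.** *With probability at least $1-\delta$, every estimate made by the algorithm is within the current $\tau$ of its mean. On this event, any output is $\epsilon$-optimal.*

The second shows that a round either rejects many candidates or serves many.

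**Lemma 5.3.** *Let $C=C_{\max\{m-2,0\}}$ and $\tau\le(\epsilon/(128H^3C))^{2^m}$. On the event of Lemma 5.2, a round that rejects at most a $\tau$ fraction of $\mathcal G$ serves at least half of $\mathcal G$.*

Take $m$ attaining $W$, and the largest power of $1/2$ that Lemma 5.3 allows for $\tau$. For this pair, each round removes at least a $\tau$ fraction of $\mathcal G$. Since $|\mathcal F|e^{-\tau R}<1$, the algorithm stops at this pair or earlier.

Every pair tried by then has $A^L\tau^{-3}\le8W$. There are $O(H\ln W)$ such pairs, and each uses at most $R(m+1)n=O(H^3W\ln^2(W|\mathcal F|/\delta))$ episodes. This proves Theorem 5.1. ∎

For comparison, the double-sampling idea of Mhammedi et al. makes the problem polynomial under $C_0$ alone.

**Proposition 5.4.** *If the learner may resample one transition in each episode, then $\mathrm{poly}(C_0,A,H,1/\epsilon,\ln(|\mathcal F|/\delta))$ episodes suffice.*

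## 6 Matching lower bound for State-free RL

**Theorem 6.1.** *Let $C\ge2$, $\epsilon\le1/2$ and $C/\epsilon\ge3200H^5$. Put $K=C/(200H^4\epsilon)$. Let $k\ge0$ and $m\ge1$ be integers such that $L=\lfloor H/m\rfloor-1\ge1$ and*
$$
m\ge k+2\qquad\text{or}\qquad K^{2^{m-1}}\ge A^L.
$$
*Let $T<A^L/(4H\log_2A)-4$. Then there are a class $\mathcal F$ of $A^L$ functions and a family of MDPs such that:*

1. *Every MDP in the family has $Q^\star\in\mathcal F$ and $C_k\le C$.*
2. *For every algorithm that uses at most $T$ episodes, there is an MDP in the family on which its output is $\epsilon$-optimal with probability less than $1/2$.*

The theorem allows $\epsilon=1/2$ with $C=O(H^5)$, and also $C=2$ with $\epsilon=\Omega(H^{-5})$. Up to factors polynomial in $H$, $\ln A$ and $1/\epsilon$, nothing beats trying the candidates one at a time on these instances.

**The construction:** Note that $K\ge16H$ and $m\le H/2$. Set $N=A^L$, $\eta=1/(8H)$, and

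$$
\theta_j=K^{-2^{j-1}}\ \ (j<m),\qquad \theta_m=\min\{K^{-2^{m-1}},1/N\},\qquad \alpha_j=\frac{\theta_j}{L},\qquad c_j=\frac{2(m-j)}K .
$$

Each layer has a sink, which gives no reward and leads to the next sink. An episode *ends* by moving to a sink. With probability $1-2\epsilon$ it starts in a sink. Otherwise it runs through $m$ blocks, each made of $L$ *key steps* followed by one *gate*.

There are $N$ locks. One lock, $i^\star$, is *genuine*, and the others are *decoys*. The status of a lock is *off*, *safe* or *marked*. Safe and marked locks are both called *on*. All locks start marked, and all coins below are independent.

- **Key step in block $j$.** Every lock shows a fresh uniform key in $\mathcal A$. A lock whose key equals the action is *matched* and keeps its status. Every other lock is *missed*. Whatever its status was, a missed lock *wakes* with probability $\alpha_j$ and is off otherwise. A waking decoy becomes marked with probability $\eta$ and safe otherwise. A waking genuine lock becomes safe.
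- **Purge.** This follows the update at the last key step $h$ of each block, within the same transition. Marked decoys turn off, and safe decoys become marked. A safe genuine lock turns off with probability $\eta$ and becomes marked otherwise. If instead the genuine lock enters the purge marked, the episode ends with the reward $v_h$ defined below.
- **Gate $j<m$.** Action $1$ continues and leaves all statuses unchanged. Any other action ends the episode with reward $c_j$.
- **Gate $m$.** The episode ends. The reward is $1$ if the genuine lock is on and $0$ otherwise.

Define numbers $v_h,u_h$ backward in time. At gate $m$, let $(v_h,u_h)=(1,0)$. At gate $j<m$, let $(v_h,u_h)=(v_{h+1},c_j)$. At a key step of block $j$, let

$$
v_h=\begin{cases}(1-\eta)v_{h+1}+\eta u_{h+1}&\text{at the last key step of the block,}\\ v_{h+1}&\text{otherwise,}\end{cases}
\qquad u_h=\alpha_jv_h+(1-\alpha_j)u_{h+1}.
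$$

A non-sink state shows the step, the keys, and which locks are on. It also shows a fresh uniform $\omega\in[M]$ and the string $z\oplus\Lambda(\omega)$. Here $z\in\{0,1\}^N$ records which locks are marked, $\Lambda:[M]\to\{0,1\}^N$ is a fixed table, and $M$ is large. For fixed $(i^\star,\Lambda)$ the state determines all statuses, so this is an MDP. (The bit of $z$ for an off lock is ignored.) The family consists of all pairs $(i^\star,\Lambda)$.

The class is $\mathcal F=\{f_1,\dots,f_N\}$, where $f_i$ is zero at sinks and otherwise takes these values.

| Step $h$ and action | Lock $i$ on | Lock $i$ off |
|---|---|---|
| key step, the key of lock $i$ | $v_h$ | $u_{h+1}$ |
| key step, any other action | $u_h$ | $u_h$ |
| gate $j<m$, action $1$ | $v_{h+1}$ | $u_{h+1}$ |
| gate $j<m$, any other action | $c_j$ | $c_j$ |
| gate $m$ | $1$ | $0$ |

**Proof Highlight:** The following three lemmas are proved in Appendix B.

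**Lemma 6.2.** *We have $Q^\star=f_{i^\star}$ and $J^\star\ge7\epsilon/4$. At a key step, $\pi_{f_i}$ matches lock $i$ exactly when that lock is on. At a gate $j<m$, it continues exactly when lock $i$ is on.*

The gates keep coverability small. A policy in $\Pi_k$ must fix in advance which lock it consults at each gate, so it reaches block $j$ with probability at most $\theta_1\cdots\theta_{j-1}=K\theta_j$. This small probability pays for making on locks as rare as $\theta_j$ in block $j$. In turn, that makes the next gate harder to pass. The rarity is squared in each block, as in Lemma 4.1.

**Lemma 6.3.** *Every MDP in the family has $C_k\le1+96H^4K\epsilon\le C$.*

The learner can pass every gate, but doing so reveals almost nothing. Say that an episode *exposes* lock $i$ if the lock is matched at all $L$ key steps of some block, or is on at gate $m$.

**Lemma 6.4.** *Draw $(i^\star,\Lambda)$ uniformly and run any learner. Let $\mathsf T$ be the first episode that exposes $i^\star$, and let $\xi=2H\log_2A/N$. For every $t$,*
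$$
\mathbb P(\mathsf T=t)\le2\epsilon\xi+(tH)^2/M.
$$

To prove Theorem 6.1, run the algorithm for $T$ episodes and then run its output once. An episode that does not expose $i^\star$ earns at most $c_1\le1/8$, and earns nothing if it starts in a sink. Such episodes contribute at most $\epsilon/4$ to the expected return. An $\epsilon$-optimal policy has return at least $3\epsilon/4$, so it exposes $i^\star$ with probability at least $\epsilon/2$. Therefore

$$
\mathbb P(\text{the output is $\epsilon$-optimal})\le\mathbb P(\mathsf T\le T)+\frac2\epsilon\,\mathbb P(\mathsf T=T+1)\le(T+4)\xi+\Big(T+\frac2\epsilon\Big)\frac{(T+1)^2H^2}{M}.
$$

Since $(T+4)\xi<1/2$, the right side is below $1/2$ for large $M$. The same bound then holds for some fixed $(i^\star,\Lambda)$. ∎

Combining the two bounds gives (1).

**Theorem 6.5.** *Fix $c\ge6$ and let $H\to\infty$. Let $k\ge0$ be arbitrary, and suppose that*
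$$
2\le A\le H^c,\qquad C\ge2,\qquad \epsilon\le\tfrac12,\qquad 3200H^5\le C/\epsilon\le H^c.
$$
*Let $n^\star$ be the least number of episodes with which some algorithm finds an $\epsilon$-optimal policy, with probability at least $1/2$, whenever $Q^\star\in\mathcal F$, $\ln|\mathcal F|\le H^c$ and $C_k\le C$. Then*
$$
n^\star=A^{(1+o(1))\,H/\min\{k+2,\ \log_2H\}}.
$$
*If only product classes are allowed, then $n^\star=A^{(1+o(1))H/\log_2H}$.*

*Proof.* For the upper bound, apply Theorem 5.1 with $m=\min\{k+2,\lfloor\log_2H-3\log_2\log_2H\rfloor\}$. The factors other than $A^{\lceil H/m\rceil}$ multiply to $\exp(O(H/\ln^2H))$.

For the lower bound, apply Theorem 6.1 with $m=\min\{k+2,\ 1+\lceil\log_2(H\log_2A)\rceil\}$. This is allowed because $K\ge2$. Both choices of $m$ equal $(1+o(1))\min\{k+2,\log_2H\}$.

For product classes, the upper bound holds with $k=H-1$. For the lower bound, take $k=H-1$ and replace the hard class by the product of its layers. The new class has at most $N^H$ elements, and its greedy policies are exactly $\Pi_{H-1}$. ∎

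## 7 Conclusion

Total reachability does extend state-free learning to function approximation, but under realizability alone the cost is the nearly exponential rate (1). Resampling one transition per episode makes the same problem polynomial.

Our lower bound concerns coverability over policies built from the class, as in Xie et al. It makes no claim under the stronger assumption that all Markov policies are covered. Our algorithm enumerates $\mathcal F$, so its guarantee is statistical only.

## References

- P. Amortila, D. Foster, N. Jiang, A. Sekhari, T. Xie. Harnessing density ratios for online reinforcement learning. ICLR 2024.
- M. Chen, A. Pacchiano, X. Zhang. State-free reinforcement learning. arXiv:2409.18439, 2024.
- D. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. COLT 2022.
- Z. Jia, A. Rakhlin, A. Sekhari, C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. COLT 2024.
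- N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. ICML 2017.
- M. Kearns, Y. Mansour, A. Ng. Approximate planning in large POMDPs via reusable trajectories. NeurIPS 1999.
- A. Krishnamurthy, A. Agarwal, J. Langford. PAC reinforcement learning with rich observations. NeurIPS 2016.
- A. Krishnamurthy, G. Li, A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.
- G. Li. The sample complexity of policy learning with $\mu$-resets. arXiv:2608.07772, 2026.
- Z. Mhammedi, D. Foster, A. Rakhlin. The power of resets in online reinforcement learning. arXiv:2404.15417, 2024.
- D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.
- T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. ICLR 2023.
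- T. Xie, N. Jiang. Batch value-function approximation with only realizability. ICML 2021.

## A Omitted proofs of Section 5

### A.1 Proof of Lemma 5.2

Condition on the history before a round. By (2), $|\Delta_j^e|\le3H$. The indicator in (3) equals one with probability $A^{-|I_j|}$. So (3) has absolute value at most $3HA^L$ and second moment at most $9H^2A^L$. The variables averaged in step 2 obey the same bounds.

By Bernstein's inequality, an estimate errs by more than $\tau$ with probability at most $2\exp(-n\tau^2/(20H^2A^L))$. A pair $(m,\tau)$ makes at most $6HR|\mathcal F|^2$ estimates, so one of them fails with probability at most $\tau\delta/H$. The sum over all pairs is at most $\delta$.

Suppose no estimate fails. Then $Q^\star$ is never rejected. If $\mathcal G$ becomes empty, $Q^\star$ was therefore served in some round. The policy of that round satisfies $J^\star-J(\bar\pi)\le3\epsilon/8+\tau\le\epsilon/2$. Choosing the largest estimated return loses at most a further $2\tau\le\epsilon/4$. ∎

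### A.2 Proof of Lemma 5.3

Let $f,g$ be independent and uniform on $\mathcal G$, and let $D=V_f-V_g$. Write $\mathbb E_j$ for expectation over $f$, $g$ and a trajectory that follows $\beta$ before block $j$ and $\pi_f$ on it. The random choices of $\beta$ are independent of $(f,g)$. Define

$$
y_j=\mathbb E_j\,D(x_j)_+,\qquad y_j'=\mathbb E_j\,D(x_{j+1})_+,\qquad G_j=\mathbb E_j\sum_{h\in I_j}\gamma_g(s_h,a_h).
$$

**Using the tests.** Under $\pi_f$ we have $\gamma_f=0$, so (2) gives

$$
\Delta_j^f-\Delta_j^g=D(x_j)-D(x_{j+1})+\sum_{h\in I_j}\gamma_g(s_h,a_h)\le3H. \tag{4}
$$

With probability at least $1-2\tau$, neither $f$ nor $g$ is rejected. In that case all their tests have $|Z|\le2\tau$. Hence, for both weights $w$,

$$
\mathbb E_j\big[w(x_j)(\Delta_j^f-\Delta_j^g)\big]\le4\tau+6H\tau\le\zeta,\qquad\text{where }\zeta=10H\tau\le1.
$$

Put $z_j=\zeta+y'_j$. Since $\gamma_g\ge0$, the weight $\mathbf 1\{D>0\}$ and (4) give $y_j\le z_j$. By symmetry between $f$ and $g$ we have $\mathbb E_jD(x_j)=0$, so the weight $1$ gives $G_j\le z_j$.

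**Crossing a boundary.** Let $j<m$. Let $d_f$ be the law of $x_{j+1}$ given $f$ under $\mathbb E_j$. It is a mixture of occupancy measures of policies with at most $j-1\le m-2$ switches, so $\sum_s\max_fd_f(s)\le C$.

The policy $\beta$ draws a fresh function for block $j$ with probability at least $1/H$. Thus $\bar d$ is at most $H$ times the law of $x_{j+1}$ under $\beta$. Lemma 4.1 with $\phi_f=\mathbb E_gD_+$ gives $y'_j\le\sqrt{CHy_{j+1}}$. Since $\zeta\le\min\{1,z_{j+1}\}$,

$$
z_j\le\zeta+\sqrt{CHz_{j+1}}\le2\sqrt{CHz_{j+1}},\qquad\text{that is,}\qquad\frac{z_j}{4CH}\le\sqrt{\frac{z_{j+1}}{4CH}}.
$$

We have $z_m=\zeta$, because $D(x_{m+1})=0$. It follows that $G_j\le z_j\le4CH\zeta^{2^{1-m}}$ for every $j$.

**Returning to $\bar\pi$.** Apply Lemma 4.1 again. This time let $d_f$ be the law of $x_j$ under $\pi_f$, and let

$$
\phi_f(s)=\frac1H\,\mathbb E_g\,\mathbb E^{\pi_f}\Big[\sum_{h\in I_j}\gamma_g(s_h,a_h)\ \Big|\ x_j=s\Big].
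$$

The policy $\beta$ never redraws with probability at least $1/3$, so $\mathbb E_f\langle\bar d,\phi_f\rangle\le3G_j/H$. Summing over blocks,

$$
\mathbb E_g\,\mathrm{Gap}_g(\bar\pi)\le\sum_{j=1}^m\sqrt{3CHG_j}\le4CH^2\zeta^{2^{-m}}\le4CH^2\cdot\frac{\sqrt{10H}\,\epsilon}{128H^3C}\le\frac\epsilon8 .
$$

By Markov's inequality, at least half of the functions $g\in\mathcal G$ have $\mathrm{Gap}_g(\bar\pi)\le\epsilon/4$. All of these are served. ∎

### A.3 Proof of Proposition 5.4

Let $b_g(s,a)=\mathbb E[g(s,a)-r-V_g(s')\mid s,a]$, so $|b_g|\le2$. Replace the tests of Algorithm 1 by
$$
Z_{h,g}=\mathbb E^{\bar\pi}\sum_ab_g(s_h,a)^2,
$$
which vanish for $g=Q^\star$. To estimate them, play a uniform action at step $h$, sample its outcome twice, and multiply the product of the two residuals by $A$. This estimate is unbiased and bounded by $4A$ in absolute value. Accuracy $\tau$ therefore takes polynomially many episodes.

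If at most a $\tau$ fraction of $\mathcal G$ is rejected, then $\mathbb E_gZ_{h,g}\le2\tau+4A\tau\le6A\tau$. Let
$$
\phi_f(s)=\tfrac14\big(|b_f(s,\pi_f(s))|+\mathbb E_g|b_g(s,\pi_f(s))|\big).
$$
Jensen's inequality gives $\mathbb E_f\mathbb E^{\bar\pi}\phi_f(s_h)\le\sqrt{6A\tau}$. Using (4) with a single block, symmetry, and Lemma 4.1,

$$
\mathbb E_g\mathrm{Gap}_g(\bar\pi)=\sum_h\mathbb E_{f,g}\mathbb E^{\pi_f}\big[(b_f-b_g)(s_h,a_h)\big]\le4H\sqrt{C_0}\,(6A\tau)^{1/4}.
$$

This is at most $\epsilon/8$ for an inverse polynomial $\tau$. Trying $\tau$ in decreasing order, the proof concludes as for Theorem 5.1. ∎

## B Omitted proofs of Section 6

### B.1 Proof of Lemma 6.2

All $u_h$ and $v_h$ lie in $[0,1]$. The recursion gives $v_h\ge(1-\eta)^m\ge7/8$. Throughout block $j$ it gives
$$
u_h\le c_j+L\alpha_j\le c_j+1/K\le1/8.
$$
Hence $u_{h+1}<u_h<v_h$ at a key step. At gate $j<m$,
$$
u_{h+1}\le c_{j+1}+1/K<c_j<v_{h+1}.
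$$
These inequalities identify the greedy actions. They also show that $V_{f_i}$ equals $v_h$ when lock $i$ is on and $u_h$ when it is off.

We now check the Bellman optimality equation for $f_{i^\star}$. Suppose the genuine lock is on after the update at key step $h$. The expected reward plus next value is then $v_h$ in all three cases:

- If no purge follows, it is $v_{h+1}=v_h$.
- If a purge follows and the lock is safe, it is $(1-\eta)v_{h+1}+\eta u_{h+1}=v_h$.
- If a purge follows and the lock is marked, it is the terminal reward $v_h$.

If the lock is off after the update, the next value is $u_{h+1}$. Matching the genuine lock therefore yields $v_h$ if it is on and $u_{h+1}$ if it is off. Missing it yields $\alpha_jv_h+(1-\alpha_j)u_{h+1}=u_h$. This agrees with the table, and the rows for gates are immediate. So $Q^\star=f_{i^\star}$ and $J^\star=2\epsilon v_1\ge7\epsilon/4$. ∎

### B.2 Proof of Lemma 6.3

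Fix a policy in $\Pi_k$. Say that it *consults* lock $i$ at a step if it plays $\pi_{f_i}$ there. Condition on the episode not starting in a sink.

**Which blocks are reached.** Suppose the policy consults the same lock at every step from gate $j-1$ through gate $j$, or from step $1$ through gate $1$ if $j=1$. If it enters block $j$, that lock starts the block marked and is always matched. The purge then turns the lock off or ends the episode, so the policy does not pass gate $j$.

Each gate passed thus needs its own switch. If $m\ge k+2$, block $m$ is never reached. Under either hypothesis of Theorem 6.1, every block $j$ that is reached therefore has $\theta_j=K^{-2^{j-1}}$.

**Independence.** At a key step, the action depends only on the key of the consulted lock and on whether that lock is on. The consulted lock is matched exactly when it is on. Every other lock is matched independently with probability $1/A$.

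We can therefore generate the locks as independent chains. Their waking coins, marking coins, and match indicators at unconsulted steps are all drawn in advance. The episode is still running at a given step exactly when each chain satisfies its own conditions: it was on at every earlier gate that consulted it and, for the genuine lock, it has not ended the episode at a purge.

A lock that is on at gate $l$ has woken in block $l$. So one of its $L$ waking coins in that block succeeded, an event of probability at most $\theta_l$.

**One decoy.** Fix a step $h\ge2$ in a reached block $j$. Let $\mathcal W$ be the set of key steps before $h$ in blocks $j-1$ and $j$. This set is nonempty. For a decoy, let $t$ be the last step of $\mathcal W$ at which it is missed, with $t=0$ if there is none.

If $t>0$, its status at step $h$ is determined by its waking and marking coins at step $t$. If $t=0$, its status is marked when $h$ is a key step of block $1$, and off otherwise. In both cases, let $\kappa(t,\sigma)$ be the probability of obtaining status $\sigma$ in this way.

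For a decoy that is never consulted, $t$ has the law
$$
p(t)=(1-1/A)\,A^{-|\{s\in\mathcal W:\,s>t\}|}\quad(t\in\mathcal W),\qquad p(0)=A^{-|\mathcal W|}.
$$
Its status has the law $\mu(\sigma)=\sum_tp(t)\kappa(t,\sigma)$, which does not depend on the policy. Put $\alpha_0=1$. We claim that

$$
\kappa(t,\sigma)\le B\mu(\sigma)\quad\text{for all }t,\sigma,\qquad\text{where }B=\frac{2\alpha_{j-1}}{\eta\,\alpha_j}\ge4. \tag{5}
$$

Indeed, $\mu(\sigma)\ge\kappa(t^*,\sigma)/2$ for $t^*=\max\mathcal W$. If $\sigma$ is off, then $\kappa(t^*,\sigma)\ge1/2$. If $\sigma$ is an on status that can occur at step $h$, then $\kappa(t^*,\sigma)\ge\eta\alpha_j$ and $\kappa(t,\sigma)\le\alpha_{j-1}$. This proves (5).

**The consulted decoys.** For any lock $i$, let $\Theta_i$ be the product of $\theta_l$ over the gates $l\le j-2$ that consult $i$. Let $\rho_i(t)$ be a product over the steps $s\in\mathcal W$ with $s\ge t$ that consult $i$. Its factor is $A/(A-1)$ if $s=t$, and $A$ if $s>t$.

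Consider the event that decoy $i$ satisfies its gate conditions, is last missed at $t$, and has status $\sigma$. This event constrains three disjoint sets of independent variables:

- its waking coins in blocks $l\le j-2$;
- its waking and marking coins at step $t$;
- its match indicators at the unconsulted steps $s\ge t$ of $\mathcal W$.

Its probability is therefore at most $\Theta_i\,\kappa(t,\sigma)\,p(t)\,\rho_i(t)$. For the genuine lock, the probability of satisfying its conditions and having any given status is at most $\Theta_{i^\star}$.

Let $\mathcal J$ be the set of consulted decoys, so $|\mathcal J|\le H$, and suppose it is nonempty. Each step consults one lock, and $A/(A-1)\le A$. Hence, for any times $(t_i)_{i\in\mathcal J}$,
$$
\prod_{i\in\mathcal J}\rho_i(t_i)\le\frac1{p(\min_it_i)}\le\sum_{i\in\mathcal J}\frac1{p(t_i)}.
$$
There are at most $H$ values of $t$, so (5) gives
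$$
\sum_{(t_i)}\ \prod_{i\in\mathcal J}\kappa(t_i,\sigma_i)p(t_i)\rho_i(t_i)
\le\sum_{i\in\mathcal J}\Big(\sum_t\kappa(t,\sigma_i)\Big)\prod_{i'\in\mathcal J\setminus\{i\}}\mu(\sigma_{i'})
\le H^2B\prod_{i\in\mathcal J}\mu(\sigma_i).
$$
The final bound also holds when $\mathcal J$ is empty.

**Summing over states.** Multiply over all locks. The probability of still running at step $h$ with statuses $(\sigma_i)_{i\le N}$ is at most
$$
H^2B\prod_{l\le j-2}\theta_l\ \prod_{i\ne i^\star}\mu(\sigma_i).
$$
For $j=1$ we have $B=16HLK$. For $j\ge2$,
$$
B\prod_{l\le j-2}\theta_l=16H\,\frac{\theta_1\cdots\theta_{j-1}}{\theta_j}=16HK.
$$
So the probability is at most $16H^4K\prod_{i\ne i^\star}\mu(\sigma_i)$, for every policy in $\Pi_k$.

The state is a fixed injective function of the statuses, the current keys and $\omega$. The keys and $\omega$ are uniform and independent of the statuses. The genuine lock has three statuses, so the non-sink states of layer $h$ have total reachability at most $48H^4K$. At $h=1$ their total is $1$. Removing the conditioning multiplies these totals by $2\epsilon$, and the sink adds at most $1$. Finally, $96H^4K\epsilon\le C/2\le C-1$. ∎

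### B.3 Proof of Lemma 6.4

In the first $t$ episodes, the values of $\omega$ are all distinct except with probability at most $(tH)^2/M$. As long as they are distinct, the strings $z\oplus\Lambda(\omega)$ are uniform and independent of everything else. At this cost in total variation, we may replace them by independent noise. The learner then sees only the keys, which locks are on, and the rewards.

Define a *null experiment* in which all $N$ locks are decoys and gate $m$ pays $0$. We couple it with the experiment in which $i^\star=i$.

In the latter experiment, toss a coin of bias $\eta$ whenever the genuine lock wakes. When the lock is safe at a purge, use its most recent coin to decide whether it turns off. A safe lock has woken in the current block, and this coin has influenced nothing so far. The law of the experiment is therefore unchanged.

Identify this coin with the marking coin of decoy $i$ in the null experiment, and share all other randomness. The observations in the two experiments can first differ in only two ways:

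- Lock $i$ is on at a purge without having woken in that block. It was then matched at all $L$ key steps.
- Lock $i$ is on at gate $m$, where the rewards differ.

In both cases lock $i$ is exposed before the difference is observed. So the first episode that exposes $i$ has the same law in both experiments.

It remains to count exposed locks in an episode of the null experiment that does not start in a sink. Draw all keys in advance. In a given block, the $N$ locks have independent uniform key strings among $A^L=N$ possibilities. Whatever the learner does, the number of locks matched throughout the block is at most the largest number $X$ of locks that share a string. By Jensen's inequality,
$$
2^{\mathbb EX}\le\mathbb E\,2^X\le N(1+1/N)^N\le eN.
$$
A decoy that is on at gate $m$ has woken in block $m$, which has probability at most $\theta_m\le1/N$. Since $m(L+1)\le H$ and $H\ge2$, the expected number of exposed locks is at most
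$$
m\log_2(eN)+1\le\tfrac32H\log_2A+1\le2H\log_2A.
$$
Multiplying by the starting probability $2\epsilon$ and averaging over $i$ gives the bound $2\epsilon\xi$. ∎
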